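# Graded Normals to Moving Sets and Continuous Dependence on Parameters

Claude

*Autonomous unpublished manuscript*

The limiting normal cone and its extension to moving sets decide whether solutions of a parametric system persist with linear estimates. They do not decide whether these solutions can be chosen continuously. For closed sets in finite dimensions we embed the limiting cone in a scale $N=N^0\subset N^1\subset\cdots$. Under a qualification condition the scale obeys calculus rules in which the grades add up. For locally contractible sets we show that $N^k$ governs continuous dependence on $k$ parameters. We prove a graded extremal principle for moving sets and a coderivative criterion, with the exact bound, for lifting $k$-parameter families. We also obtain a necessary and sufficient condition for the local continuation of solutions, over $k$-dimensional parameter spaces, for all constraint systems $C^1$-close to a given one. Grade one characterizes strong regularity of generalized equations with a locally Lipschitzian base and a maximal monotone field. In particular, it gives a dual necessary and sufficient condition for local Lipschitzian invertibility of locally Lipschitzian mappings of $\mathbb R^n$.

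**Keywords:** Variational analysis; Parametric optimization; Moving sets; Extremal principle; Continuous selections; Strong regularity

**Mathematics Subject Classification 2020:** Primary: 49J52, 49J53; Secondary: 54C65, 90C31

## 1 Introduction

Generalized differentiation supplies variational analysis with pointbased tests of stability and with calculus rules for verifying them. The best known test is the coderivative criterion for the Lipschitz-like property [18, 19]. For *parameter-dependent*, or *moving*, objects the corresponding tool is the extended normal cone. It appears in the extremal principle of Mordukhovich, Treiman and Zhu [20]. Its calculus was developed by Mordukhovich and Wang [21], with parametric optimization as a principal motivation.

These results move one point at a time. Parametric optimization usually needs more, namely a solution that depends *continuously* on the parameters, or one that is locally *unique*. Limiting normals detect neither property. For example, the inverse of $f(z)=z^2/|z|$ on $\mathbb C$ passes the coderivative test, but $f(z)=t$ has no continuous solution $z(t)$ around $t=0$.

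The available remedies assume convex values [5] or polyhedral structure [6], or they convexify the derivative [1] and lose necessity. Kummer's criterion for Lipschitzian invertibility [16] is exact but primal. For smooth constraints, Guddat, Jongen and Rückmann [10] characterized topological stability of compact feasible sets by the Mangasarian–Fromovitz condition. For complementarity and related constraints, the topologically relevant multipliers have been found class by class [13, 22]. In general they come from neither the limiting nor the Clarke normal cone, and Shikhman [22, Section 4] doubts that any nonsmooth calculus can produce them.

We close this gap by *grading* normal vectors. Roughly speaking, a vector belongs to $N^k$ if some continuous $k$-parameter families of points of the set cannot be pushed in its direction at a linear rate. Grade zero gives the basic and extended cones of [19, 21]. Our main results are as follows.

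- **Calculus.** For arbitrary closed moving sets, the intersection and inverse image rules hold with additive grades under a graded qualification condition (Theorem 4.2).
- **Extremal principle.** Suppose that locally contractible moving sets satisfy Michael's condition for continuous selection over $k$ parameters, while their intersection does not. Then some extended normals of total grade at most $k$, not all zero, sum to zero (Theorem 5.5).
- **Exact criteria.** For locally contractible graphs, the norm of the coderivative of grade $k$ is the exact bound for lifting $k$-parameter families (Theorem 5.2). For a closed locally contractible set $C$, the condition $N^k(g(\bar x);C)\cap\ker\nabla g(\bar x)^*=\{0\}$ characterizes the local continuation of solutions, over $k$ parameters, for all systems $C^1$-close to $g(x)\in C$ (Theorem 6.3).
- **Uniqueness.** For generalized equations with a locally Lipschitzian base and a maximal monotone field, grade one characterizes strong regularity (Corollary 7.2). Consequently, in Clarke's inverse function theorem for a sum of mappings, only one summand at a time has to be convexified (Corollary 7.3).

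All spaces are finite-dimensional, so the normal compactness conditions of [21] play no role. We make no claim about Asplund spaces.

Several ingredients have known ancestors. Our slopes modify the weak slope of [3, 12, 15], and Lemma 3.1 composes local deformations as in [2]. The closest relatives of the graded cones are the microsupport of Kashiwara and Schapira [14] and Vichery's homological subdifferential [23]. Both have a calculus, but they control cohomology rather than continuous solutions. The proof of Theorem 6.2 combines the noncharacteristic deformation method of [14] with an argument going back to Eilenberg and Wilder [7]. Additivity of indices on products is familiar from stratified Morse theory [9], and the use of mountain passes to prove injectivity appears in [15].

Section 2 contains the definitions, and Section 3 contains the two lemmas on which the theory rests. Section 4 develops the calculus. Section 5 gives the coderivative criterion and the extremal principle. Section 6 describes graded normals topologically and proves the necessity of the qualification condition. Section 7 treats single-valued localizations.

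Our notation is mostly that of [19]. Norms are Euclidean, $B(x,r)$ is a closed ball, and $\Omega^\varepsilon:=\{x\mid \operatorname{dist}(x;\Omega)\le\varepsilon\}$. Vectors are identified with linear functions. The symbols $N$, $\partial$ and $\partial_C$ denote the basic normal cone, the basic subdifferential and Clarke's generalized gradient. The parameter set $T$ is a metric space. We write $D^i$ for the unit $i$-disc and $S^{i-1}$ for its boundary, so $D^0$ is a point and $S^{-1}=\emptyset$.

## 2 Basic Definitions and Preliminaries

Throughout, $k\ge0$ is an integer. A *$k$-family* is a continuous mapping defined on a compact polyhedron $P$ of dimension at most $k$.

A closed locally contractible set $\Omega\subset\mathbb R^n$ admits a retraction $R$ from an open neighborhood [4, IV.8.12]. Examples are closed convex or semialgebraic sets, graphs and epigraphs of continuous functions, and products of these. On bounded sets, $\|R(x)-x\|\to0$ uniformly as $\operatorname{dist}(x;\Omega)\to0$. A $0$-family is finite, so for $k=0$ a nearest point selection can replace $R$ for any closed set.

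**Definition 2.1 (descents and graded slopes).** Let $\Omega$ be closed and let $\varphi:\mathbb R^n\to\mathbb R$ be continuous. An $\varepsilon$-DESCENT of a family $u:P\to\mathbb R^n$, of rate $\sigma$ and length $r$, is a continuous mapping $H:P\times[0,r]\to\Omega^\varepsilon$ such that $H(\cdot,0)=u$ and
$$\|H(p,s)-u(p)\|\le s+\varepsilon,\qquad \varphi(H(p,s))\le\varphi(u(p))-\sigma s+\varepsilon. \tag{2.1}$$
The $k$-SLOPE $|\nabla\varphi|_k(x;\Omega)$ at $x\in\Omega$ is the supremum of all $\sigma\ge0$ for which some $\delta>0$ has the following property: for every $\varepsilon>0$ there is $\eta>0$ such that each $k$-family in $\Omega^\eta\cap B(x,\delta)$ has an $\varepsilon$-descent of rate $\sigma$ and length $\delta$.

The number $\delta$ can always be decreased. Hence the slope depends only on the germs of $\varphi$ and $\Omega$ at $x$.

**Definition 2.2 (graded subgradients and normals).** Put
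$$\partial^k\varphi(x;\Omega):=\{x^*\mid |\nabla(\varphi-x^*)|_k(x;\Omega)=0\}.$$
For moving data $\{\varphi_t,\Omega_t\}_{t\in T}$ with $\bar x\in\Omega_{\bar t}$, put
$$\overline\partial^k\varphi_{\bar t}(\bar x;\Omega_{\bar t}):=\operatorname*{Lim\,sup}_{\substack{t\to\bar t,\ \Omega_t\ni x\to\bar x\\ \gamma\downarrow0}}\{x^*\mid |\nabla(\varphi_t-x^*)|_k(x;\Omega_t)\le\gamma\}. \tag{2.2}$$
The set is omitted when it is the whole space. The zero function gives the NORMAL CONE OF GRADE $k$, written $N^k(x;\Omega)$, and the EXTENDED NORMAL CONE OF GRADE $k$, written $\overline N^k(\bar x;\Omega_{\bar t})$.

**Proposition 2.3 (elementary properties).**

(i) *The $k$-slope is nonincreasing in $k$, lower semicontinuous in $x$, and positively homogeneous in $\varphi$. It changes by at most $L$ when a function that is $L$-Lipschitzian near $x$ is added to $\varphi$. In particular, a $C^1$ summand may be replaced by its gradient at $x$.*

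(ii) *Let $\Omega$ be locally contractible, or let $k=0$. Suppose that there is $\delta>0$ such that, for all small $h>0$, every $k$-family $u:P\to\Omega\cap B(x,\delta)$ admits a continuous $v:P\to\Omega$ with $\|v-u\|\le h$ and $\varphi\circ v\le\varphi\circ u-\sigma h$. Then $|\nabla\varphi|_k(x;\Omega)\ge\sigma$.*

(iii) *One has $|\nabla\varphi|_0(x;\Omega)=\operatorname{dist}(0;\partial(\varphi+\delta_\Omega)(x))$, where $\delta_\Omega$ is the indicator function. Thus $\partial^0=\partial$, $N^0=N$, and $\overline N^0$ is the extended normal cone of [21].*

(iv) *If $\varphi$ is locally Lipschitzian, then $\partial^k\varphi(x)\subset\partial_C\varphi(x)$. If $\Omega$ is convex, then $N^k(x;\Omega)=N(x;\Omega)$.*

**Proof.** Assertion (i) follows directly from (2.1).

For (ii), take a family $u$ in $\Omega^\eta\cap B(x,\delta/4)$. Starting from $u_0:=R\circ u$, apply the hypothesis repeatedly to obtain $u_1,u_2,\dots$. Let $H$ be piecewise affine in $s$, with $H(\cdot,0)=u$ and $H(\cdot,ih)=u_i$ for $i\ge1$. By uniform continuity, $H$ is an $\varepsilon$-descent of length $\delta/4$ when $h$ and $\eta$ are small.

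The right-hand side in (iii) is the lower limit, as $\Omega\ni y\to x$, of the strong slope of $\varphi|_\Omega$ at $y$; see [11, Chapter 8]. Suppose that the $0$-slope exceeds $\sigma>0$. For each $y\in\Omega$ near $x$ and each small $s$, letting $\varepsilon\downarrow0$ in (2.1) gives $z\in\Omega\cap B(y,s)$ with $\varphi(z)\le\varphi(y)-\sigma s$. So the strong slopes near $x$ are at least $\sigma$. Conversely, suppose that they exceed $\sigma$. Then a minimizer of $\varphi+\sigma\|\cdot-y\|$ over $\Omega\cap B(y,h)$ lies at distance $h$ from $y$, and (ii) applies.

For (iv), if $x^*\notin\partial_C\varphi(x)$, use $H=u+sv$, where $v$ is a unit direction in which the Clarke derivative of $\varphi-x^*$ is negative. If $\Omega$ is convex and $\langle x^*,z-x\rangle>0$ for some $z\in\Omega$, use $H=u+cs(z-u)$ with a small $c>0$. $\triangle$

By (i), the construction (2.2) reduces to $\partial^k$ for data independent of $t$. A diagonal argument shows that it is robust: limits of extended normals of grade $k$ at points $(t,x)\to(\bar t,\bar x)$ belong to $\overline N^k(\bar x;\Omega_{\bar t})$.

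## 3 Descent of Families and Addition of Grades

The first lemma does for families what Ekeland's principle does for points.

**Lemma 3.1 (descent principle).** *Let $Z\subset\mathbb R^q$ be compact, let $\varphi$ be continuous, and let $\psi\in C^1(\mathbb R^q\times\mathbb R^n)$. Put $\Phi_z:=\varphi+\psi(z,\cdot)$. Suppose that $\sigma,r>0$ and*
$$|\nabla\Phi_z|_k(x;\Omega)>\sigma\quad\text{for all } z\in Z,\ x\in\Omega\cap B(\bar x,3r).$$
*Then for every $\varepsilon>0$ there is $\eta>0$ with the following property. For each $k$-family $u:P\to\Omega^\eta\cap B(\bar x,r)$ and each continuous $z:P\to Z$, there is an $\varepsilon$-descent of $u$ of rate $\sigma$ and length $r$, with $\Phi_{z(p)}$ in place of $\varphi$ in (2.1).*

**Proof.** Put $K:=\Omega\cap B(\bar x,3r)$. At $(z_0,x_0)\in Z\times K$, the function $\Phi_{z_0}$ has descents of some rate $\sigma'>\sigma$. For $z$ near $z_0$, the difference $\Phi_z-\Phi_{z_0}$ is $(\sigma'-\sigma)$-Lipschitzian on a fixed ball around $x_0$. Hence there is $\delta>0$ such that the conclusion holds, with length $\delta$, for pairs $(z,u)$ with values in $B(z_0,\delta)\times B(x_0,\delta)$.

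Choose finitely many such triples $(z_i,x_i,\delta_i)$, $i=1,\dots,I$, so that the interiors $O_i$ of $B(z_i,\delta_i/2)\times B(x_i,\delta_i/2)$ cover $Z\times K$. They also cover $Z\times(\Omega^{\eta_0}\cap B(\bar x,3r))$ for some $\eta_0>0$.

Fix $0<\alpha\le h\le\min_i\delta_i/4$. We claim that there is $\beta>0$ such that every pair $(z,u)$ with $u$ in $\Omega^\beta\cap B(\bar x,3r)$ admits a homotopy $G:P\times[0,1]\to\Omega^\alpha$ that starts at $u$ and satisfies
$$\|G-u\|\le h+\alpha,\quad \Phi_z(G)\le\Phi_z(u)+\alpha,\quad \Phi_z(G(\cdot,1))\le\Phi_z(u)-\sigma h+\alpha. \tag{3.1}$$

To see this, choose backwards $\alpha/I=\alpha_I\ge\dots\ge\alpha_0=:\beta$ so that $\beta\le\eta_0$ and $\alpha_{i-1}$ serves as $\eta$ for the tolerance $\alpha_i$ and the $i$th triple. Take a partition of unity $\{\theta_i\}$ on $P$ and subpolyhedra $P_i$ with
$$\operatorname{supp}\theta_i\subset\operatorname{int}P_i,\qquad (z,u)(P_i)\subset O_i.$$
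Put $v_0:=u$. Suppose that $v_{i-1}$ takes values in $\Omega^{\alpha_{i-1}}$ and is within $2h$ of $u$. Then its restriction to $P_i$ has an $\alpha_i$-descent $H_i$. Move it along $s\mapsto H_i(p,sh\theta_i(p))$, $0\le s\le1$, leave it unchanged off $P_i$, and call the result $v_i$. This move displaces points by at most $h\theta_i+\alpha_i$, so the induction continues. Concatenating the $I$ moves and using $\sum\theta_i=1$ gives (3.1).

Now take $h=r/M$ with a large integer $M$. Apply the claim $M$ times, with tolerances at most $h/M$ chosen backwards in the same way. Run the $i$th homotopy on $[(i-1)h,ih]$. All families remain in $B(\bar x,2r+h)$, and the result is a $(2+\sigma)h$-descent of length $r$. $\triangle$

The second lemma is the source of the additivity of grades. It uses the classical embedding of a polyhedron in the join of lower-dimensional subcomplexes.

**Lemma 3.2 (addition of grades).** *Let $\Omega=\Omega_1\times\dots\times\Omega_m$ and $\varphi(y)=\sum_j\varphi_j(y_j)$. If $|\nabla\varphi|_k(y;\Omega)<\sigma$, then there are integers $k_j\ge0$ such that*
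$$k_1+\dots+k_m\le k\quad\text{and}\quad|\nabla\varphi_j|_{k_j}(y_j;\Omega_j)\le\sigma\ \text{ for all } j.$$

**Proof.** Let $k_j\le\infty$ be the least grade for which the $j$th slope is at most $\sigma$, and suppose that $\sum k_j>k$. Choose integers $0\le d_j\le k_j$ with $\sum d_j=k+1$. Whenever $d_j\ge1$, the $(d_j-1)$-slope of $\varphi_j$ exceeds $\sigma$. Take a common $\delta$ for these slopes and, given $\varepsilon\in(0,\delta)$, a common $\eta\le\varepsilon$.

Let $u=(u_1,\dots,u_m):P\to\Omega^\eta\cap B(y,\delta)$ be a $k$-family. Triangulate $P$ so that each $u_j$ and each $\varphi_j\circ u_j$ oscillates by at most $\varepsilon$ on every simplex. In the barycentric subdivision, give the barycenter of an $i$-simplex the label $i$. The vertices of each new simplex then have distinct labels.

Split $\{0,\dots,k\}$ into sets $I_j$ with $d_j$ elements. The simplices whose labels all lie in $I_j$ form a polyhedron $P_j$ of dimension at most $d_j-1$. Hence $u_j|_{P_j}$ has an $\varepsilon$-descent $G_j$ of rate $\sigma$ and length $\delta$.

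Let $\mu_j(p)$ be the sum of the barycentric coordinates of $p$ with labels in $I_j$. Where $\mu_j(p)>0$, normalizing these coordinates gives a point $\pi_j(p)\in P_j$. It lies in the same simplex as $p$ and depends continuously on $p$. Since $\max_j\mu_j\ge1/m$, the functions
$$\theta_j:=\frac{(2m\mu_j-1)^+}{\sum_i(2m\mu_i-1)^+}$$
form a partition of unity. Put
$$r_j(p,s):=p+\min\{1,s/\varepsilon\}\min\{1,2m\mu_j(p)\}\,(\pi_j(p)-p),$$
with $r_j(p,s):=p$ if $\mu_j(p)=0$. This mapping is continuous. Define
$$H_j(p,s):=\begin{cases}G_j\big(\pi_j(p),\theta_j(p)(s-\varepsilon)\big)&\text{if } s\ge\varepsilon\text{ and }2m\mu_j(p)\ge1,\\ u_j(r_j(p,s))&\text{if } s\le\varepsilon\text{ or }2m\mu_j(p)\le1.\end{cases}$$
Where both formulas apply, both give $u_j(\pi_j(p))$. Thus $H_j$ is continuous. It starts at $u_j$, takes values in $\Omega_j^\varepsilon$, and satisfies
$$\|H_j-u_j\|\le\theta_js+2\varepsilon,\qquad\varphi_j(H_j)\le\varphi_j(u_j)-\sigma\theta_j(s-\varepsilon)+2\varepsilon.$$
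Summation shows that $(H_1,\dots,H_m)$ is a $(2m+\sigma)\varepsilon$-descent of rate $\sigma$. Therefore $|\nabla\varphi|_k(y;\Omega)\ge\sigma$, a contradiction. $\triangle$

## 4 Graded Calculus of Generalized Differentiation

The sets in this section are arbitrary closed sets. We begin with a fuzzy rule, which needs no qualification condition.

**Lemma 4.1 (graded fuzzy rule).** *For $j=1,\dots,m$, let $\Omega_j\subset\mathbb R^{n_j}$ be closed, let $\varphi_j$ be continuous on $\mathbb R^{n_j}$, and let $g_j\in C^1(\mathbb R^n;\mathbb R^{n_j})$. Put $\varphi:=\sum\varphi_j\circ g_j$ and $\Gamma:=\bigcap g_j^{-1}(\Omega_j)$. Suppose that $|\nabla(\varphi-x^*)|_k(\bar x;\Gamma)<\sigma$. Then for every $r>0$ there are points $x\in B(\bar x,r)$ and $y_j\in\Omega_j\cap B(g_j(\bar x),r)$, vectors $y_j^*$, and grades $k_j$ with $\sum k_j\le k$ such that*
$$|\nabla(\varphi_j-y_j^*)|_{k_j}(y_j;\Omega_j)\le2\sigma,\qquad\Big\|x^*-\sum_j\nabla g_j(x)^*y_j^*\Big\|\le2\sigma. \tag{4.1}$$

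**Proof.** Put $g:=(g_1,\dots,g_m)$, $M:=\mathbb R^n\times\prod\Omega_j$ and $\bar w:=(\bar x,g(\bar x))$. For $\lambda>0$ define
$$\Phi_\lambda(x,y):=\sum_j\varphi_j(y_j)-\langle x^*,x\rangle+\frac\lambda2\|g(x)-y\|^2.$$
Suppose first that some $\Phi_\lambda$ has $k$-slope at most $\sigma$ at a point $(x,y)\in M\cap B(\bar w,r)$. Put $y^*:=\lambda(g(x)-y)$. Replacing the smooth terms by their gradient yields a separable function with summands $\nabla g(x)^*y^*-x^*$ and $\varphi_j-y_j^*$. Every slope of a linear function on $\mathbb R^n$ equals its norm, so Lemma 3.2 gives (4.1).

It remains to exclude the other case, in which Lemma 3.1 applies to every $\Phi_\lambda$ with radius $r/3$. Choose $\delta\le r/3$ such that $(x,g(x))\in B(\bar w,r/3)$ for all $x\in B(\bar x,\delta)$. Fix $\lambda>0$ and $\varepsilon'\in(0,r/3]$. If $\eta$ is small and $u$ is a $k$-family in $\Gamma^\eta\cap B(\bar x,\delta)$, then $(u,g\circ u)$ has an $\varepsilon'$-descent $(X,Y)$ for $\Phi_\lambda$ on $M$, of rate $\sigma$ and length $\delta$.

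This descent stays in $B(\bar w,r)$ and starts with zero penalty. Hence $\lambda\|g(X)-Y\|^2$ is bounded independently of $\lambda$, $\varepsilon'$ and $u$. Given $\varepsilon>0$, compactness lets us choose $\lambda$ large and $\varepsilon'\le\varepsilon/2$ small so that
$$X\in\Gamma^\varepsilon\quad\text{and}\quad\varphi(X)\le\sum_j\varphi_j(Y_j)+\varepsilon/2.$$
Then $X$ is an $\varepsilon$-descent of $u$ for $\varphi-x^*$ on $\Gamma$, of rate $\sigma$. This contradicts the hypothesis. $\triangle$

Consider now the moving constraint system
$$\Gamma_t:=\{x\in\mathbb R^n\mid g_{j,t}(x)\in\Omega_{j,t},\ j=1,\dots,m\},\qquad\bar x\in\Gamma_{\bar t}. \tag{4.2}$$
We always assume that the sets $\Omega_{j,t}$ are closed, that $g_{j,t}\in C^1$, and that $(t,x)\mapsto(g_{j,t}(x),\nabla g_{j,t}(x))$ is continuous at $(\bar t,\bar x)$. Write $\bar y_j:=g_{j,\bar t}(\bar x)$ and $A_j:=\nabla g_{j,\bar t}(\bar x)$. The *qualification condition of grade $k$* is
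$$\Big[\,y_j^*\in\overline N^{k_j}(\bar y_j;\Omega_{j,\bar t}),\quad\sum_jk_j\le k,\quad\sum_jA_j^*y_j^*=0\,\Big]\Longrightarrow y_1^*=\dots=y_m^*=0. \tag{4.3}$$

**Theorem 4.2 (graded sum, intersection and chain rule).** *Assume (4.3). Let $\varphi_t:=\sum_j\varphi_{j,t}\circ g_{j,t}$, where the continuous functions $\varphi_{j,t}$ are Lipschitzian around $\bar y_j$, with a constant $L$ and neighborhoods independent of $t$. Then*
$$\overline\partial^k\varphi_{\bar t}(\bar x;\Gamma_{\bar t})\subset\bigcup_{k_1+\dots+k_m\le k}\ \sum_{j=1}^mA_j^*\,\overline\partial^{k_j}\varphi_{j,\bar t}(\bar y_j;\Omega_{j,\bar t}). \tag{4.4}$$

**Proof.** Let $x^*$ belong to the left-hand side. There are $(t_\nu,x_\nu,x_\nu^*)\to(\bar t,\bar x,x^*)$ and $\sigma_\nu\downarrow0$ with $|\nabla(\varphi_{t_\nu}-x_\nu^*)|_k(x_\nu;\Gamma_{t_\nu})<\sigma_\nu$. Apply Lemma 4.1 with $r=1/\nu$. We obtain points $y_{j,\nu}\to\bar y_j$, vectors $y_\nu^*=(y_{j,\nu}^*)$, and grades $k_j$ that are constant along a subsequence.

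By Proposition 2.3(i),
$$|\nabla(-y^*_{j,\nu})|_{k_j}(y_{j,\nu};\Omega_{j,t_\nu})\le L+2\sigma_\nu\quad\text{for large }\nu.$$
If $\|y_\nu^*\|\to\infty$ along a subsequence, then a cluster point of $y_\nu^*/\|y_\nu^*\|$ violates (4.3). Thus $\{y_\nu^*\}$ is bounded, and passing to the limit in (4.1) gives (4.4). $\triangle$

**Corollary 4.3 (intersections and sums).** *If all $g_{j,t}$ are the identity and (4.3) holds, then*
$$\overline N^k\Big(\bar x;\bigcap_j\Omega_{j,\bar t}\Big)\subset\bigcup_{\sum k_j\le k}\ \sum_j\overline N^{k_j}(\bar x;\Omega_{j,\bar t}).$$
*If $\varphi_1,\dots,\varphi_m$ are locally Lipschitzian, then every element of $\partial^k(\sum\varphi_j)(\bar x)$ is a sum of vectors $x_j^*\in\partial_C\varphi_j(\bar x)$, and $x_j^*\in\partial\varphi_j(\bar x)$ for all but at most $k$ indices $j$.*

**Proof.** In Theorem 4.2 take zero functions for the first assertion and whole spaces for the second. Then use Proposition 2.3(iii, iv). $\triangle$

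## 5 Coderivative Criterion and Extremal Principle for Moving Sets

Let $F_t:\mathbb R^d\rightrightarrows\mathbb R^n$, $t\in T$, have closed graphs, and let $\bar w=(\bar x,\bar y)\in\operatorname{gph}F_{\bar t}$. The *extended coderivative of grade $k$* is
$$\overline D_k^*F_{\bar t}(\bar w)(y^*):=\{x^*\mid(x^*,-y^*)\in\overline N^k(\bar w;\operatorname{gph}F_{\bar t})\}.$$
Its norm is the supremum of $\|x^*\|$ over such pairs with $\|y^*\|\le1$. Since $\overline N^k$ is a closed cone, the norm is finite exactly when $\overline D_k^*F_{\bar t}(\bar w)(0)=\{0\}$.

**Definition 5.1 (Lipschitz-like property for families).** We call $\{F_t\}$ $k$-LIPSCHITZ-LIKE around $(\bar t,\bar w)$ with modulus $\ell$ if there is $\delta>0$ such that the following holds for all $t$ near $\bar t$. For every $k$-family $(x,y):P\to\operatorname{gph}F_t\cap B(\bar w,\delta)$ and every continuous $x':P\to B(\bar x,\delta)$, there is a continuous $y'$ with
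$$y'(p)\in F_t(x'(p)),\qquad\|y'(p)-y(p)\|\le\ell\|x'(p)-x(p)\|\quad\text{for all }p\in P.$$

For $k=0$ this is the uniform Lipschitz-like property of [21]. For $k\ge d$, take $P$ to be a cube, $x'$ its inclusion, and $(x,y)$ constant. This gives a continuous calm local selection through every point of the graph near $\bar w$.

**Theorem 5.2 (graded coderivative criterion).** *Let the graphs of $F_t$ be closed and, if $k\ge1$, locally contractible. Then $\{F_t\}$ is $k$-Lipschitz-like around $(\bar t,\bar w)$ if and only if*
$$\overline D_k^*F_{\bar t}(\bar w)(0)=\{0\}.$$
*The infimum of the moduli equals $\|\overline D_k^*F_{\bar t}(\bar w)\|$.*

**Proof.** Let $\ell$ be a modulus, put $\kappa:=\sqrt{1+\ell^2}$, and suppose that $\|x^*\|>\ell\|y^*\|$. Apply Definition 5.1 with $x':=x+hx^*/(\kappa\|x^*\|)$. The family moves by at most $h$, and the linear function $(-x^*,y^*)$ decreases by at least $h(\|x^*\|-\ell\|y^*\|)/\kappa$. By Proposition 2.3(ii), its $k$-slope is at least $(\|x^*\|-\ell\|y^*\|)/\kappa$ on $\operatorname{gph}F_t\cap B(\bar w,\delta/2)$. Passing to the limit in (2.2), we see that the coderivative norm is at most $\ell$.

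Conversely, let $\ell$ exceed this norm. The symmetric compact set
$$\mathcal K:=\{(x^*,y^*)\mid\|x^*\|=\ell,\ \|y^*\|\le1\}$$
does not meet $\overline N^k(\bar w;\operatorname{gph}F_{\bar t})$. Hence there are $\sigma\in(0,\ell]$ and $r>0$ such that, for all $t$ near $\bar t$, every element of $\mathcal K$ has $k$-slope greater than $2\sigma$ on $\operatorname{gph}F_t\cap B(\bar w,3r)$. Fix such a $t$, and put
$$c:=\frac{\sigma}{3\ell}\le\frac13,\qquad q:=1-2c^2.$$
Fix also $\theta\in(0,\ell c^2]$.

*One step.* Let $w=(x,y)$ be a $k$-family in $\operatorname{gph}F_t\cap B(\bar w,r)$. Suppose that its residual $\rho:=\|x-x'\|$ is at most $a$, where $0<a\le r$. Choose a subpolyhedron $Q\subset\{\rho>a/3\}$ whose interior contains $\{\rho\ge a/2\}$. Choose a continuous $\tau:P\to[0,ca]$ that is supported in $\operatorname{int}Q$ and equals $ca$ on $\{\rho\ge a/2\}$.

Apply Lemma 3.1 on $Q$, with the parameter $z=(e,y)$, where $e:=(x-x')/\rho$, and with
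$$\Phi_z(\xi,\zeta):=\ell\langle e,\xi\rangle+\sqrt{\|\zeta-y\|^2+\varepsilon^2}.$$
The gradients of these functions lie in $\mathcal K$, so we obtain an $\varepsilon$-descent $H$ of rate $2\sigma$. Put $(\hat x,\hat y)(p):=H(p,\tau(p))$ on $Q$, and $(\hat x,\hat y):=w$ elsewhere. On $Q$ we have
$$\ell\langle e,\hat x-x\rangle+\|\hat y-y\|\le-2\sigma\tau+2\varepsilon$$
and
$$\|\hat x-x'\|\le\rho+\langle e,\hat x-x\rangle+\frac{(\tau+\varepsilon)^2}{2\rho},\qquad\frac{\ell(\tau+\varepsilon)^2}{2\rho}\le\sigma\tau+\frac{3\ell\varepsilon^2}{a}.$$
Retract $(\hat x,\hat y)$ onto $\operatorname{gph}F_t$. For small $\varepsilon$ the resulting family $\tilde w=(\tilde x,\tilde y)$, with residual $\tilde\rho$, satisfies
$$\|\tilde w-w\|\le a,\qquad\|\tilde y-y\|+\sigma\tau\le\ell(\rho-\tilde\rho)+\theta a. \tag{5.1}$$
Moreover, $\tilde w=w$ wherever $\rho\le a/3$. By (5.1), $\tilde\rho\le(1-3c^2+c^2)a$ where $\rho\ge a/2$, and $\tilde\rho\le(1/2+c^2)a$ elsewhere. Thus $\tilde\rho\le qa$ everywhere.

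*Iteration.* Choose $\delta>0$ with $\delta+2\delta/(1-q)\le r$, and take $(x,y)$ and $x'$ as in Definition 5.1. Repeat the step with $a_i:=2\delta q^i$, $i\ge0$. The families stay in $B(\bar w,r)$ and converge uniformly to a family $(x',y')$ in $\operatorname{gph}F_t$.

If the point with parameter $p$ never moves, then $y'(p)=y(p)$. If it first moves at step $i$, then $a_i<3\|x(p)-x'(p)\|$. Summing (5.1) from that step on gives
$$\|y'(p)-y(p)\|\le\Big(\ell+\frac{3\theta}{1-q}\Big)\|x'(p)-x(p)\|.$$
Since $\theta$ can be arbitrarily small, the proof is complete. $\triangle$

**Example 5.3 (all grades are different).** Let $F(x):=\{y\in\mathbb R^n\mid\|y\|\ge x\}$ for $x\in\mathbb R$. Then $F$ is $k$-Lipschitz-like around the origin exactly when $k<n$.

Indeed, $x$ can always be decreased within the graph. If $k<n$, the $y$-component of a $k$-family can be approximated within $h$ by a mapping that omits $0$, and then pushed radially outward by $2h$. This allows $x$ to increase by $h$. By Proposition 2.3(ii), the criterion of Theorem 5.2 holds. If $k\ge n$, let $y$ parametrize a small ball $B(0,a)$, and put $x:=\|y\|$ and $x'\equiv a$. A lift $y'$ would yield a retraction of the ball onto its boundary.

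We now turn to dependence on $t$ itself. The next property is the hypothesis of Michael's selection theorem [17], stated at a point.

**Definition 5.4 (continuity of grade $k$).** A family $\{\Omega_t\}$ is $k$-CONTINUOUS at $(\bar t,\bar x)$, where $\bar x\in\Omega_{\bar t}$, if for every neighborhood $U$ of $\bar x$ there is a neighborhood $V$ of $\bar x$ with the following property. For all $t$ near $\bar t$ and $0\le i\le k$, each continuous mapping $S^{i-1}\to\Omega_t\cap V$ has a continuous extension $D^i\to\Omega_t\cap U$.

For $k=0$ this is inner semicontinuity. A fixed locally contractible set is $k$-continuous for every $k$, and so is an inner semicontinuous family of convex sets.

**Theorem 5.5 (graded extremal principle for moving sets).** *In (4.2), let each family $\{\Omega_{j,t}\}$ be $k$-continuous at $(\bar t,\bar y_j)$. If $k\ge1$, let the sets $\Omega_{j,t}$ be locally contractible. Suppose that $\{\Gamma_t\}$ is not $k$-continuous at $(\bar t,\bar x)$. Then there are vectors $y_j^*$, not all zero, such that*
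$$y_j^*\in\overline N^{k_j}(\bar y_j;\Omega_{j,\bar t}),\qquad k_1+\dots+k_m\le k,\qquad A_1^*y_1^*+\dots+A_m^*y_m^*=0.$$

**Proof.** We assume (4.3) and prove that $\{\Gamma_t\}$ is $k$-continuous. Put $g_t:=(g_{j,t})_j$, $\bar y:=(\bar y_j)_j$, $C_t:=\prod_j\Omega_{j,t}$, and
$$F_t(a):=\{x\mid g_t(x)+a\in C_t\}.$$
The graph of $F_t$ is closed and homeomorphic to $\mathbb R^n\times C_t$. Apply Theorem 4.2 to the mappings $(a,x)\mapsto g_{j,t}(x)+a_j$, for which the qualification condition is automatic. It shows that every extended normal of grade $k$ to the graph at $(0,\bar x)$ has the form $(y^*,\sum A_j^*y_j^*)$, where the $y_j^*$ are extended normals of total grade at most $k$. By (4.3) and Theorem 5.2, $\{F_t\}$ is $k$-Lipschitz-like with some $\ell$ and $\delta$.

Fix $\gamma\in(0,\delta/3]$. By the assumptions, there is $\beta\in(0,\gamma]$ such that two facts hold for all $t$ near $\bar t$. First, $g_t(B(\bar x,\beta))\subset B(\bar y,\gamma)$. Second, for $i\le k$ and every continuous $s:S^{i-1}\to\Gamma_t\cap B(\bar x,\beta)$, the mapping $g_t\circ s$ extends to some $v:D^i\to C_t\cap B(\bar y,\gamma)$.

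Extend $s$ to $x:D^i\to B(\bar x,\beta)$ by coning, and put $a:=v-g_t\circ x$. Then $(a,x)$ is a family in $\operatorname{gph}F_t$, with $\|a\|\le2\gamma$ and $a=0$ on $S^{i-1}$. Lift it to $a'\equiv0$. The lift extends $s$ and takes values in $\Gamma_t\cap B(\bar x,(1+2\ell)\gamma)$. $\triangle$

Take $k=0$, let the $g_{j,t}$ be the identity, and let $T$ consist of a sequence of parameters witnessing extremality together with its limit. Theorem 5.5 then becomes the finite-dimensional exact extremal principle of [20, 21].

**Corollary 5.6 (continuous solutions).** *In (4.2), let $g_{j,t}(x)$ and $\nabla g_{j,t}(x)$ be jointly continuous in $(t,x)$, and let the sets $\Omega_{j,t}$ be locally contractible. Assume that each $\{\Omega_{j,t}\}$ is $k$-continuous at all points of its graph near $(\bar t,\bar y_j)$, and that (4.3) holds. Then there are open neighborhoods $T_0$ of $\bar t$ and $O$ of $\bar x$ with the following property.*

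$(\mathrm E_k)$ *Let $X$ be a metric space of covering dimension at most $k$, let $X_0\subset X$ be closed, and let $t:X\to T_0$ be continuous. Every continuous solution $x:X_0\to O$ of $x(p)\in\Gamma_{t(p)}$ extends to a continuous solution on a neighborhood of $X_0$.*

*In particular, if $\dim T\le k$, there is a continuous solution $x(t)\in\Gamma_t$ near $\bar t$ with $x(\bar t)=\bar x$.*

**Proof.** By robustness, (4.3) persists at nearby points of the graph of $\Gamma$. By Theorem 5.5, $\{\Gamma_t\}$ is $k$-continuous at all points of its graph in some $T_0\times O$. Shrink $T_0$ so that the sets $\Gamma_t\cap O$ are nonempty.

Let $\widehat T$ be the completion of $T$. The mapping $p\mapsto\{t(p)\}\times(\Gamma_{t(p)}\cap O)$ is lower semicontinuous. Its values are closed in the completely metrizable space $\widehat T\times O$ and form an equi-$LC^{k-1}$ family. Michael's theorem [17, Theorem 1.2] states that, for such a mapping on a paracompact space of dimension at most $k$, a continuous selection over a closed set extends to a neighborhood of that set. $\triangle$

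## 6 Topological Description of Graded Normals

Graded normals were defined through linear rates. We now show that, for locally contractible sets, they are determined by a purely qualitative test.

**Definition 6.1 (essential points).** Let $\psi\in C^1$ and $x\in\Omega$, and put $\Omega^-:=\Omega\cap\{\psi<\psi(x)\}$. The point $x$ is $k$-ESSENTIAL for $\psi$ if it has a neighborhood $U$ with the following property. For every neighborhood $V$ of $x$ there are $i\in\{0,\dots,k\}$ and a continuous mapping $S^{i-1}\to\Omega^-\cap V$ with no continuous extension $D^i\to\Omega^-\cap U$. We write $E^k(x;\Omega)$ for the cone of all vectors $-\nabla\psi(x)$ obtained in this way.

The case $i=0$ describes local minimizers. The case $i=1$ describes *mountain pass points*: arbitrarily near $x$ there are two points of $\Omega^-$ that cannot be joined in $\Omega^-\cap U$.

**Theorem 6.2 (graded normals as limits of essential normals).** *If $\Omega\subset\mathbb R^n$ is closed and locally contractible, then*
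$$N^k(\bar x;\Omega)=\operatorname*{Lim\,sup}_{\Omega\ni x\to\bar x}E^k(x;\Omega).$$

**Proof.** *Step 1: the inclusion $\supset$.* By robustness it suffices to show that $x$ is not $k$-essential for $\psi$ when $|\nabla\psi|_k(x;\Omega)>\sigma>0$. Given $U$, take $s>0$ not exceeding the $\delta$ of Definition 2.1 and such that $B(x,3s)\subset U$.

If $V$ is small, coning and retraction extend any mapping $S^{i-1}\to\Omega^-\cap V$ to a mapping $u:D^i\to\Omega\cap B(x,s)$ with $\psi\circ u\le\psi(x)+\sigma s/2$. Let $H$ be an $\varepsilon$-descent of $u$. For small $\varepsilon$, the restriction of $R\circ H$ to the disc $(S^{i-1}\times[0,s])\cup(D^i\times\{s\})$ is an extension with values in $\Omega^-\cap U$.

*Step 2: pushing a disc through a lens.* Let $x^*$ lie outside the right-hand side. Then $x^*\ne0$, and after rotation and scaling $x^*=e_n$. Write $x=(x',x_n)$. There is $c>0$ such that no $x\in\Omega\cap B(\bar x,c)$ is $k$-essential for a function $\psi$ with $\|\nabla\psi(x)+e_n\|\le c$.

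Let $w\ge0$ be a compactly supported $C^1$ function on $\mathbb R^{n-1}$ with $\|\nabla w\|\le c$. For $b\in\mathbb R$ put
$$U_\theta:=\{x_n>b-\theta w(x')\},\qquad\Lambda:=\{x'\in\operatorname{supp}w,\ b-w(x')\le x_n\le b\}.$$
Suppose that $\Lambda\subset B(\bar x,c)$, and let $G\supset\Lambda$ be open.

We claim that, for $i\le k$, every continuous $f:D^i\to\Omega\cap G\cap U_1$ with $f(S^{i-1})\subset U_0$ is homotopic in $\Omega\cap G$, relative to $S^{i-1}$, to a mapping into $U_0$.

Let $\Theta$ be the set of $\theta\in[0,1]$ for which $f$ is homotopic in this way to a mapping into $U_\theta$. It contains $1$, and by compactness it is open in $[0,1]$. It is enough to show that $\theta_*:=\inf\Theta$ belongs to $\Theta$, since this forces $\theta_*=0$.

Put $\psi(x):=b-\theta_*w(x')-x_n$ and $K:=\Omega\cap\Lambda\cap\{\psi=0\}$. No point of the compact set $K$ is $k$-essential for $\psi$. Hence for every $\alpha>0$ there is $\beta>0$ such that, for all $z\in K$ and $l\le k$,
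$$\text{each map }S^{l-1}\to\Omega\cap U_{\theta_*}\cap B(z,\beta)\text{ extends to }D^l\to\Omega\cap U_{\theta_*}\cap B(z,\alpha). \tag{6.1}$$

Take $\theta_\nu\in\Theta$ with $\theta_\nu\to\theta_*$, and corresponding mappings $f_\nu$. Triangulate $D^i$ so that the $f_\nu$-images of simplices have diameter at most $1/\nu$. Call a simplex *bad* if its image is not contained in $U_{\theta_*}$. No simplex of $S^{i-1}$ is bad.

Points of $\Omega\cap(U_{\theta_\nu}\setminus U_{\theta_*})$ lie in $\Lambda$ and satisfy $0\le\psi\le(\theta_\nu-\theta_*)\max w$. So the image of each bad simplex lies in a ball centered in $K$, with radius tending to zero uniformly as $\nu\to\infty$. If $K=\emptyset$, there are no bad simplices for large $\nu$.

Use (6.1) to redefine $f_\nu$ on the bad simplices, in order of increasing dimension. There are at most $k+1$ stages. For large $\nu$ we obtain $\tilde f_\nu:D^i\to\Omega\cap U_{\theta_*}$ with $\|\tilde f_\nu-f_\nu\|_\infty\to0$. The two mappings differ only at points whose images approach $K$. For large $\nu$, the homotopy $R((1-s)f_\nu+s\tilde f_\nu)$ therefore runs in $\Omega\cap G$ and fixes $S^{i-1}$. Thus $\theta_*\in\Theta$, and the claim follows.

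*Step 3: the linear rate.* Let $u:P\to\Omega\cap B(\bar x,c/2)$ be a $k$-family and let $h>0$ be small. Triangulate $P$ so that the images of simplices have diameter at most $h$. Put $a_i:=2(k-i)+1$ and $C_{-1}:=0$. By induction over the skeleta $P^{(i)}$ we construct a homotopy $H$ in $\Omega$ that starts at $u$ and satisfies
$$\|H(p,s)-u(p)\|\le C_ih,\qquad H_n(p,1)>u_n(p)+a_ih\quad\text{for }p\in P^{(i)}. \tag{6.2}$$
The constants $C_i$ will not depend on $u$ or $h$.

Let $\Delta$ be an $i$-simplex. Pick $y\in u(\Delta)$ and put $b:=y_n+(a_{i-1}-1)h$. The homotopy is already defined on the $i$-disc $(\Delta\times\{0\})\cup(\partial\Delta\times[0,1])$. It maps this disc into $B(y,(C_{i-1}+1)h)$ and its boundary into $\{x_n>b\}$.

Fix a compactly supported $C^1$ function $w_i\ge0$ with $\|\nabla w_i\|\le c$ and $w_i>C_{i-1}+a_{i-1}$ on $B(0,C_{i-1}+1)$. Put $w(x'):=h\,w_i((x'-y')/h)$. Then $B(y,(C_{i-1}+1)h)\subset U_1$. For a suitable constant $C_i$, both this ball and $\Lambda$ lie in the open ball $G$ of radius $(C_i-1)h$ around $y$.

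If $C_kh\le c/2$, Step 2 extends $H$ over $\Delta\times[0,1]$ with values in $\Omega\cap G$ and with $H_n(\cdot,1)>b$ on $\Delta$. This gives (6.2). Proposition 2.3(ii), applied with $v=H(\cdot,1)$, now yields $|\nabla(-e_n)|_k(\bar x;\Omega)\ge1/C_k$. Hence $x^*\notin N^k(\bar x;\Omega)$. $\triangle$

This description shows that graded normals are unavoidable, even if one asks only for continuity of solutions and not for estimates. The next theorem is a local, homotopical counterpart of the stability theorem of [10].

**Theorem 6.3 (characterization of continuous dependence on $k$ parameters).** *Let $C\subset\mathbb R^d$ be closed and locally contractible. Let $T:=C^1(\mathbb R^n;\mathbb R^d)$, metrized by locally uniform convergence of mappings and their derivatives, and put $\Gamma_t:=t^{-1}(C)$. For $g\in T$ and $\bar x\in\Gamma_g$, the following are equivalent:*

(a) $N^k(g(\bar x);C)\cap\ker\nabla g(\bar x)^*=\{0\}$.

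(b) *The family $\{\Gamma_t\}$ is $k$-continuous at all points of its graph near $(g,\bar x)$.*

(c) *Property $(\mathrm E_k)$ holds for some open neighborhoods $T_0$ of $g$ and $O$ of $\bar x$.*

**Proof.** The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) are contained in the proof of Corollary 5.6. Assume (c), and suppose that a vector $y^*\ne0$ violates (a).

By Theorem 6.2 there is a point $y_0\in C$, $k$-essential for some $\psi$, such that $y_0$ and $b:=\nabla\psi(y_0)\ne0$ are as close as we wish to $g(\bar x)$ and $-y^*$. Normalize $\psi(y_0)=0$. Let $A$ be $\nabla g(\bar x)$ followed by the orthogonal projection onto $b^\perp$. Then $A$ is close to $\nabla g(\bar x)$. A translation and a cutoff in a small ball give $\hat g\in T$, close to $g$, with $\hat g(x)=y_0+A(x-\bar x)$ near $\bar x$.

The mapping
$$\kappa(y):=y+\big(\psi(y)-\langle b,y-y_0\rangle\big)\,b/\|b\|^2$$
fixes $y_0$ and has the identity as its derivative there. Cutting off its local inverse, we obtain a mapping $\chi$ that is arbitrarily $C^1$-close to the identity and equals $\kappa^{-1}$ near $y_0$. Put $g_a:=\chi\circ(\hat g+a)$. The choices can be made so that $g_a\in T_0$ for all small $a\in\mathbb R^d$. Since $\langle b,\kappa(y)-y_0\rangle=\psi(y)$, we have
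$$\psi(g_a(x))=\langle b,a\rangle\quad\text{for }(a,x)\text{ near }(0,\bar x). \tag{6.3}$$

Since $y_0$ is essential, there are $i\le k$, a neighborhood $U$ of $y_0$, and mappings $s_\nu:S^{i-1}\to C\cap\{\psi<0\}$ that converge uniformly to $y_0$ and have no extension to $D^i$ in $C\cap U\cap\{\psi<0\}$. For large $\nu$ put $a_\nu:=\kappa\circ s_\nu-y_0$. Then $g_{a_\nu(p)}(\bar x)=s_\nu(p)$ and $\langle b,a_\nu\rangle<0$. Extend $a_\nu$ to $D^i$ by coning to $-b/\nu$. The extensions still satisfy $\langle b,a_\nu\rangle<0$ and tend uniformly to zero.

Let $X$ be the one-point compactification of the disjoint union of these discs. It is a compact metrizable space of dimension $i$. Let $X_0$ consist of the boundary spheres and the point $\infty$. The $a_\nu$ define a continuous mapping $a$ on $X$ with $a(\infty)=0$, and $x\equiv\bar x$ solves $g_{a(p)}(x)\in C$ on $X_0$.

By (c), this solution extends continuously to a neighborhood of $X_0$. That neighborhood contains all but finitely many discs. By (6.3) and continuity at $\infty$, for large $\nu$ the mapping $p\mapsto g_{a_\nu(p)}(x(p))$ extends $s_\nu$ in $C\cap U\cap\{\psi<0\}$. This is a contradiction. $\triangle$

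When $C$ is a product, (4.3) implies (a) by Theorem 4.2. We do not claim the converse.

**Example 6.4 (complementarity and switching constraints).** Let $C:=\{y\in\mathbb R_+^2\mid y_1y_2=0\}$. The cone $N^0(0;C)$ is the union of $\mathbb R_-^2$ and the two axes. If $y_1^*,y_2^*>0$, the origin is a mountain pass point of $-y^*$, so $y^*\in N^1(0;C)$. If $y_1^*y_2^*<0$, sliding along $C$ and Proposition 2.3(ii) show that $y^*$ belongs to no $N^k(0;C)$. Hence
$$N^k(0;C)=\{y^*\mid y_1^*y_2^*\ge0\}\quad\text{for all }k\ge1.$$
For the switching set $\{y_1y_2=0\}$, the cone $N^0$ at the origin consists of the axes, and the same mountain pass argument gives $N^1=\mathbb R^2$.

Up to sign, these are the T-stationarity multipliers of [13, 22] for the two classes, and the least total grade is the biactive index. Thus the calculus of Section 4 does produce them. By Corollary 5.6, a system of $C^1$ complementarity constraints has continuous local solutions over $k$ parameters whenever it has no nonzero abnormal multiplier of this kind with at most $k$ strictly positive pairs.

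## 7 Single-Valued Localizations and Inverse Functions

When the graph is thin, the hierarchy of Example 5.3 stops at grade one. Below, $\mathcal H^s$ denotes Hausdorff measure.

**Theorem 7.1 (dual characterization of Lipschitzian localizations).** *Let $F_t:\mathbb R^d\rightrightarrows\mathbb R^n$ have closed, locally contractible graphs with $\mathcal H^{d+1}(\operatorname{gph}F_t)=0$. Assume that $\{\operatorname{gph}F_t\}$ is $1$-continuous at $(\bar t,\bar w)$, where $\bar w=(\bar x,\bar y)$; this is automatic if $F_t$ does not depend on $t$. The following are equivalent:*

(a) *There are $\ell\ge0$ and neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that $x\mapsto F_t(x)\cap V$ is single-valued and $\ell$-Lipschitzian on $U$ for all $t$ near $\bar t$.*

(b) *$\overline D_k^*F_{\bar t}(\bar w)(0)=\{0\}$ for every $k$.*

(c) $\overline D_1^*F_{\bar t}(\bar w)(0)=\{0\}$.

**Proof.** Under (a) the localization lifts every family, so Theorem 5.2 gives (b). Clearly (b) implies (c).

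Under (c), $\{F_t\}$ is $1$-Lipschitz-like with some $\ell>0$ and $\delta$. Choose $\beta\in(0,\delta)$ such that, for $t$ near $\bar t$, any two points of $\operatorname{gph}F_t\cap B(\bar w,\beta)$ are joined by a path in $\operatorname{gph}F_t\cap B(\bar w,\delta)$.

Suppose that $(x,y_0)$ and $(x,y_1)$ are two such points with $y_0\ne y_1$. Lift a path joining them to a constant $x'\in B(\bar x,\delta)$ with $2\ell\|x'-x\|<\|y_0-y_1\|$. The lift is a path in $F_t(x')$ with distinct endpoints. Hence $\mathcal H^1(F_t(x'))>0$ for all $x'$ in an open set. This contradicts Eilenberg's inequality [8, 2.10.25]:
$$\int^*\mathcal H^1(F_t(x'))\,dx'\le\mathrm{const}\cdot\mathcal H^{d+1}(\operatorname{gph}F_t)=0.$$
So $F_t$ is at most single-valued within $B(\bar w,\beta)$.

Since $1$-continuity includes inner semicontinuity, the Lipschitz-like property gives $F_t(x)\cap B(\bar y,\beta/4)\ne\emptyset$ for all $(t,x)$ near $(\bar t,\bar x)$. The same property, together with uniqueness, yields (a) with $V=B(\bar y,\beta/2)$ and a small ball $U$. $\triangle$

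**Corollary 7.2 (strong regularity of generalized equations).** *Let $M:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone. Let $f_t:\mathbb R^n\to\mathbb R^n$ be locally Lipschitzian, with $f_t(y)$ jointly continuous in $(t,y)$. Then the equivalences of Theorem 7.1 hold for the solution mappings*
$$F_t(x):=\{y\mid x\in f_t(y)+M(y)\}.$$

**Proof.** Let $J:=(I+M)^{-1}$. Minty's parametrization $z\mapsto(f_t(Jz)+z-Jz,\,Jz)$ is a locally Lipschitzian homeomorphism of $\mathbb R^n$ onto the closed set $\operatorname{gph}F_t$. Its inverse is $(x,y)\mapsto x+y-f_t(y)$. Both mappings are jointly continuous in $t$ and their arguments. This gives all the assumptions of Theorem 7.1. $\triangle$

The corollary covers variational inequalities over arbitrary closed convex sets. Taking $M=0$ gives an inverse function theorem.

**Corollary 7.3 (inverse functions).** *Let $f:\mathbb R^n\to\mathbb R^n$ be locally Lipschitzian.*

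(i) *The mapping $f$ is a homeomorphism, with Lipschitzian inverse, between neighborhoods of $\bar x$ and $f(\bar x)$ if and only if*
$$0\notin\partial^1\langle y^*,f\rangle(\bar x)\quad\text{for all }y^*\ne0.$$

(ii) *Let $f=f_1+\dots+f_m$ with locally Lipschitzian $f_j$. The condition in (i) holds provided that*
$$0\notin\partial_C\langle y^*,f_i\rangle(\bar x)+\sum_{j\ne i}\partial\langle y^*,f_j\rangle(\bar x)\quad\text{for all }y^*\ne0\text{ and all }i. \tag{7.1}$$

**Proof.** By Corollary 7.2, for (i) it suffices to compare two slopes. We show that $\langle y^*,f\rangle$ has positive $1$-slope at $\bar x$ exactly when the linear function $(0,y^*)$ has positive $1$-slope on $\operatorname{gph}f$ at $(\bar x,f(\bar x))$.

Let $L$ be a local Lipschitz constant of $f$. If $(u_1,u_2)$ is a family near the graph and $H$ is a descent of $u_1$, then $(H,\,f(H)+u_2-f(u_1))$, slowed down by the factor $1+L$, is a descent of $(u_1,u_2)$. Conversely, the first component of a descent of $(u,f\circ u)$ is a descent of $u$. In both directions the rates and tolerances change only by constant factors.

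Assertion (ii) follows from Corollary 4.3 with $k=1$. $\triangle$

With $\partial^0$ in place of $\partial^1$, the condition in (i) is the criterion for metric regularity [18]. By Theorem 6.2, the only further obstruction to invertibility comes from mountain pass points on the graph. For $f(z)=z^2/|z|$, the origin is such a point of $\operatorname{Re}f$.

For $m=1$, assertion (ii) is Clarke's theorem [1]. For $m\ge2$ it applies to more mappings.

**Example 7.4 (convexifying one summand at a time).** Identify $\mathbb R^4$ with the quaternions. Put $\theta(x):=\frac13\log\|x\|$ and
$$f_1(x):=e^{\mathbf i\theta(x)}x,\qquad f_2(x):=e^{\mathbf i\theta(x)}\mathbf jx,\qquad f_1(0)=f_2(0)=0.$$
For $\lambda:=e^{-3\pi}$ we have $f_j(\lambda x)=-\lambda f_j(x)$. Hence Clarke's generalized Jacobian of $f_1+f_2$ at the origin contains the zero matrix.

Let $\|y^*\|=1$ and $\varphi_j:=\langle y^*,f_j\rangle$. By the same scaling, a Fréchet subgradient $x^*$ of $\varphi_j$ at $0$ would satisfy $\langle x^*,x\rangle\le-|\varphi_j(x)|$ for all $x$, which is impossible. Away from the origin, $\nabla\varphi_j$ lies within $1/3$ of the unit circle $S_j$ of the plane $\Pi_j$, where
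$$\Pi_1:=\operatorname{span}\{y^*,\mathbf iy^*\},\qquad\Pi_2:=\operatorname{span}\{\mathbf jy^*,\mathbf ky^*\}.$$
Thus $\partial\varphi_j(0)\subset S_j+B(0,1/3)$ and $\partial_C\varphi_j(0)\subset\Pi_j+B(0,1/3)$. The two planes are orthogonal, so every vector in the sums (7.1) has norm at least $1/3$. Corollary 7.3(ii) therefore applies, although Clarke's theorem does not.
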